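# Recovering Functional Empirical Components from Sparse and Irregular Longitudinal Data at the Adaptive Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the first $M$ optimal basis functions of a random curve from a few noisy measurements on each of $n$ subjects. Nie, Yang and Cao (2018) proposed the sparse orthonormal approximation (SOAP) method for this problem and stated that it is strongly consistent. We show that the statement fails even for random straight lines, and we repair the method by weighting each subject with a Gram determinant. The weighted method is strongly consistent with two measurements per subject, second moments and no smoothness. When the first $M$ components have Hölder smoothness $s>1/2$ and each subject has $m\ge M+1$ measurements, with $\log m=o(n)$, we prove that the minimax mean squared error for their span is of order
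$$\frac{\rho^2}{n}+\Big(\frac{\rho^2+\sigma^2}{nm}\Big)^{2s/(2s+1)}+(nm)^{-2s}.$$
Here $\sigma\in[0,1]$ is the noise level and $\rho\in[0,1]$ is the size of the remaining components. One estimator attains this rate under fourth moments, without logarithmic factors and without knowing $s$, $\rho$ or $\sigma$. The rate equals the best known one when $\rho$ is of order one, and is strictly faster when $\rho$ and $\sigma$ tend to zero.

## 1 Introduction

Functional principal component analysis (FPCA) represents a sample of random curves by a few basis functions learned from the data. In longitudinal studies each curve is seen at only a few irregular times. The basis must then be learned by pooling subjects, and its span determines how well the trajectories can be approximated.

The theory for such data is well developed. Yao, Müller and Wang (2005) introduced the PACE method, which smooths products of observations and decomposes the resulting covariance estimate. Hall, Müller and Wang (2006) found the optimal squared error $n^{-4/5}$ for twice differentiable eigenfunctions, and Li and Hsing (2010) gave almost sure rates for smooth covariances. Paul and Peng (2009) and He, Huang and He (2024) analyzed reduced-rank spline estimators. Zhou, Wei and Yao (2025) allowed the index of the eigenfunction to grow.

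The sharpest result we know for random designs is that of Yan and Yao (2026), who assume sub-Gaussian data. For a fixed number of components with smoothness $s$, and $m$ measurements per subject, their minimax rate is
$$n^{-1}+(nm)^{-2s/(2s+1)}. \tag{1}$$
This rate does not improve when the measurements are precise and a few components describe the curves well. Products of observations remain noisy even then, because the scores are random.

The SOAP method of Nie, Yang and Cao (2018) avoids covariance estimation by fitting the basis functions and the scores by least squares. Their main results, Theorems 2 and 3 of the 2018 preprint, state that the fitted functions converge almost surely to the optimal basis. No rate is given, and we show below that the statement needs correction.

Our objective is a least squares method that is consistent and whose error is optimal at every level of noise and truncation error. We obtain it by changing the subject weights in SOAP. The weighted method has three advantages. First, it is strongly consistent without smoothness or fourth moments (Theorem 2). Second, it replaces (1) by the rate in the abstract, which we prove optimal (Theorems 3 and 4). For noiseless curves of rank $M$ with $M+1$ measurements each, the squared error falls from $n^{-2s/(2s+1)}$ to $n^{-2s}$. Third, it adapts to $s$, $\rho$ and $\sigma$, and the components after the $M$th may be arbitrarily rough.

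Several ingredients are borrowed. The identity behind the weights is Andréief's continuous Cauchy–Binet formula. Its use for approximation errors and least squares bias comes from volume sampling (Deshpande et al., 2006; Dereziński, Warmuth and Hsu, 2019). The role of $M+1$ coordinates in identifying a subspace is known in matrix completion (Pimentel-Alarcón, Boston and Nowak, 2015). For a single regression function, DeVore et al. (2025) obtained rates that are sharp in the noise level, and Krieg and Sonnleitner (2024) showed when random noiseless sampling costs no logarithm. Our separate treatment of the quadratic and noise terms of the loss follows Mendelson (2015).

Section 2 introduces the model and the weighted loss. Section 3 defines the estimators, Section 4 states the theoretical results, and Section 5 concludes. All proofs are in the Supplement.

## 2 Functional Empirical Component Analysis

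Let $x_1,\dots,x_n$ be independent copies of a jointly measurable process $X$ on $[0,1]$ with $E\|X\|^2<\infty$, where $\|\cdot\|$ is the $L^2$ norm. We observe
$$y_{ij}=x_i(t_{ij})+\epsilon_{ij},\qquad j=1,\dots,n_i.$$
The times are i.i.d. uniform, the errors are i.i.d. with mean zero and finite variance $\sigma_\epsilon^2$, and the counts $n_i$ are i.i.d. Curves, times, errors and counts are mutually independent.

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\psi^0_1,\psi^0_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of $K(t,t')=E[X(t)X(t')]$. Following Nie, Yang and Cao, we call the $\psi_k^0$ functional empirical components (FECs). They are the usual principal components when $EX=0$. Put $V_0=\operatorname{span}(\psi^0_1,\dots,\psi^0_M)$.

Write $P_V$ for the orthogonal projection on $V$ and $P_V^\perp=I-P_V$. We measure errors by
$$\delta(\psi,\psi')=\min_{\pm}\|\psi\pm\psi'\|,\qquad d^2(V,V')=\tfrac12\|P_V-P_{V'}\|_{\rm HS}^2=\sum_{k=1}^M\|P_{V'}^\perp\psi_k\|^2,$$
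where $V,V'$ have dimension $M$ and $\psi_1,\dots,\psi_M$ is any orthonormal basis of $V$.

SOAP minimizes
$$\frac1n\sum_{i=1}^n\frac1{n_i}\sum_{j=1}^{n_i}\Big[y_{ij}-\sum_{k=1}^M\alpha_{ik}\psi_k(t_{ij})\Big]^2 \tag{2}$$
over scores and orthonormal functions. Over all of $L^2$ this carries no information, since any function can be changed at finitely many points to fit the data. Restricting to smooth functions does not give consistency either.

**Proposition 1.** Let $X(t)=\zeta_1+\zeta_2(t-1/2)$ with independent standard normal $\zeta_1,\zeta_2$, so that $\psi_1^0\equiv1$. Let $M=1$, $n_i=m\ge2$ and $g(t)=(t-1/2)^2-1/12$. Let $\mathcal F$ be a set of continuous functions of norm one that is compact in the supremum norm and contains $(1+\theta g)/\|1+\theta g\|$ for all small $|\theta|$. Then minimizers $\hat\psi_1$ of (2) over $\mathcal F$ satisfy $\liminf_n\delta(\hat\psi_1,\psi_1^0)>0$ almost surely.

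The unit sphere of any fixed cubic spline space is such a set $\mathcal F$.

We therefore change the weights. Let $V$ have a bounded orthonormal basis $\Psi=(\psi_1,\dots,\psi_M)$, and let $\Psi_i$ be the $n_i\times M$ matrix with entries $\psi_k(t_{ij})$. With $(a)_q=a(a-1)\cdots(a-q+1)$, define
$$L_n(V)=\min_{\alpha}\frac1n\sum_{i:\,n_i>M}\frac{\det(\Psi_i^T\Psi_i)}{(n_i)_{M+1}}\sum_{j=1}^{n_i}\Big[y_{ij}-\sum_{k=1}^M\alpha_{ik}\psi_k(t_{ij})\Big]^2. \tag{3}$$
This does not depend on the choice of orthonormal basis.

Consider a function $\phi$ of $q$ measurements $(\mathbf t,\mathbf y)=(t_a,y_a)_{a\le q}$ on one subject, and possibly of that subject's curve. Average it over the $(n_i)_q$ ordered choices of distinct measurements, sum over the subjects with $n_i\ge q$, and divide by $n$. Denote the result by $\mathbb U_q\phi$. Let $\bar E$ and $\bar P$ denote expectation and probability given the curves and counts.

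**Theorem 1.** With $q=M+1$, we have $L_n(V)=\mathbb U_q\det[\Psi(\mathbf t),\mathbf y]^2/q!$ and
$$\bar E L_n(V)=\frac1n\sum_{i:\,n_i>M}\big(\|x_i-P_Vx_i\|^2+\sigma_\epsilon^2\big).$$

Thus, up to an additive constant, (3) is exactly unbiased for the approximation error of the complete curves.

## 3 Volume-Weighted Orthonormal Approximation Method

### 3.1 Estimating the FECs within a Given Space

For one unit function $\psi$, the loss (3) equals $\hat Q(\psi,\psi)$, where
$$\hat Q(f,g)=\tfrac12\,\mathbb U_2\big[\{y_1f(t_2)-y_2f(t_1)\}\{y_1g(t_2)-y_2g(t_1)\}\big].$$
Given a finite-dimensional space $S$, let $\hat\psi_k$ minimize $\hat Q(\psi,\psi)$ over the unit functions in $S$ orthogonal to $\hat\psi_1,\dots,\hat\psi_{k-1}$. These are the eigenvectors of $\hat Q$ on $S$, in increasing order of the eigenvalues. We call them the *FECs fitted in $S$*.

### 3.2 Estimating the Span of the First $M$ FECs

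For $s>0$ and $\ell=\lceil s\rceil-1$, let $\|f\|_{(s)}$ be the largest of $\|f\|_\infty,\dots,\|f^{(\ell)}\|_\infty$ and the $(s-\ell)$-Hölder constant of $f^{(\ell)}$. Fix $1/2<s_0\le s_1$. For $s\in[s_0,s_1]$ put
$$\mathcal V_s=\{V:\ \dim V=M,\ \|f\|_{(s)}\le R\|f\|\text{ for all }f\in V\},$$
where $R$ is large enough for these classes to be nonempty. They decrease as $s$ increases.

Let $\hat V_s$ be a measurable minimizer of $L_n$ over $\mathcal V_s$. The minimum is attained by the Arzelà–Ascoli theorem. No tuning to the noise level is involved.

### 3.3 Selecting the Smoothness

Suppose that $n\ge2$ and $m=\min_i n_i\ge M+1$, and put $N=nm$. Let $\mathcal S$ consist of the points $s_0+l/\log N$, $l=0,1,\dots$, that lie in $[s_0,s_1]$.

**Step I.** For each $u\in\mathcal S$, compute the estimator of Section 3.2 with smoothness $u$ from the first $\lfloor n/2\rfloor$ subjects. Call it $\tilde V_u$.

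**Step II.** Let $L'$ be the loss (3) for the other subjects. Choose $\hat s\in\mathcal S$ to minimize $L'(\tilde V_u)+\Gamma N^{-2u}$, where $\Gamma$ is a constant. Put $\hat V=\tilde V_{\hat s}$.

**Step III.** Report the FECs fitted in $\hat V$.

The penalty in Step II protects against narrow errors that fall between the validation times.

## 4 Theoretical Results

Theorem 2 gives strong consistency. Theorems 3 and 4, our main results, give the minimax rate.

Let $S_D$, for $D$ in an infinite set of integers, be nested $D$-dimensional spaces with dense union in $L^2$. Assume that $\|f\|_\infty^2\le CD\|f\|^2$ on $S_D$ for some constant $C$. Splines of fixed degree with dyadic knots are an example.

**Theorem 2.** Suppose that $P(n_i\ge2)>0$ and $\lambda_1>\dots>\lambda_{M+1}$. Let $D=D_n\to\infty$ with $D^2\log n/n\to0$. Then the FECs fitted in $S_D$ satisfy $\delta(\hat\psi_k,\psi_k^0)\to0$ almost surely for $k\le M$. If $\sup_tK(t,t)<\infty$, the condition $D^2\log n/n\to0$ can be replaced by $D\log n/n\to0$.

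For the remaining results we condition on the counts and treat them as fixed. Write
$$X=\Psi^0\xi+Z,\qquad \Psi^0=(\psi_1^0,\dots,\psi_M^0),\qquad \xi_k=\langle X,\psi_k^0\rangle .$$
Fix $\gamma,\kappa>0$. For $s\in[s_0,s_1]$ and $\rho,\sigma\in[0,1]$, let $\mathcal P(s,\rho,\sigma)$ be the class of models satisfying:

- **(A1)** $V_0\in\mathcal V_s$;
- **(A2)** $\lambda_k-\lambda_{k+1}\ge\gamma$ for $k\le M$;
- **(A3)** $E|\xi|^4\le\kappa^4$, $\ \sup_tEZ(t)^4\le\rho^4$ and $E\epsilon_{ij}^4\le\sigma^4$.

The remainder $Z$ need not be smooth or independent of $\xi$. With $\tau=\max(\rho,\sigma)$ and $N=nm$, put
$$r(s)=\frac{\rho^2}{n}+\Big(\frac{\tau^2}{N}\Big)^{2s/(2s+1)}+N^{-2s}.$$
Unless stated otherwise, the positive constants $c,C$ below depend only on $M,s_0,s_1,R,\gamma,\kappa$.

**Theorem 3.** There is $\Gamma_0$, depending only on $M,s_0,s_1,R,\gamma,\kappa$, with the following property. Let $\Gamma\ge\Gamma_0$, $n\ge2$ and $m\ge M+1$. For all $s\in[s_0,s_1]$, all $\rho,\sigma\in[0,1]$ and every model in $\mathcal P(s,\rho,\sigma)$, the estimators of Section 3.3 satisfy
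$$E\,d^2(\hat V,V_0)\le C\{r(s)+e^{-cn}\},\qquad E\sum_{k=1}^M\delta^2(\hat\psi_k,\psi_k^0)\le C\{r(s)+n^{-1}\},$$
where $C$ also depends on $\Gamma$. The first bound also holds for $\hat V_s$, and it uses (A2) only for $k=M$.

For $M=1$ we have $\delta^2\le2d^2$, so the first bound applies to $\hat\psi_1$ itself. The term $e^{-cn}$ is negligible when $\log m=o(n)$.

**Theorem 4.** Let $n_i=m$ for all $i$. Suppose that $\gamma\le1/2$ and that $R,\kappa$ are large enough in terms of $M$ and $s_1$. Taking infima over all estimators and suprema over $\mathcal P(s,\rho,\sigma)$:

(a) $\inf\sup E\,d^2(\hat V,V_0)\ge c\,r(s)$.

(b) If $M\ge2$, then $\inf\sup E\sum_k\delta^2(\hat\psi_k,\psi_k^0)\ge c\{r(s)+n^{-1}\}$.

(c) If $m\le M$, then $\inf\sup E\,d^2(\hat V,V_0)\ge c/n$, even when $\rho=\sigma=0$.

When $\rho$ is of order one, Theorem 3 gives the rate (1), adaptively and under fourth moments. When $\tau\to0$, the rate $r(s)$ is of smaller order than (1). The boundary between sparse and dense designs moves as well. For $M\ge2$ and $m\ge M+1$, the FECs are estimable at the root-$n$ rate if and only if $m\gtrsim\tau^2n^{1/(2s)}$, whereas (1) asks for $m\gtrsim n^{1/(2s)}$. Part (c) shows that the first bound of Theorem 3 cannot be extended to smaller $m$.

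The proof of Theorem 3 uses four lemmas. Lemma 3 is the step that avoids a logarithmic factor.

**Lemma 1.** Let $q\le m$.

(a) $E(\mathbb U_q\phi-\bar E\mathbb U_q\phi)^2\le2qE\phi^2/N$.

(b) If $0\le\phi\le b$, then for $0<\eta<1$ and $x>0$,
$$\bar P\{\mathbb U_q\phi<(1-\eta)\bar E\mathbb U_q\phi-x\}\le\exp\{-\eta Nx/(qb)\}.$$

**Lemma 2.** Let $\mu$ be a random finite signed measure on $[0,1]^q$, $q\le M+1$, with $E\mu(\phi)^2\le v\|\phi\|^2$ for every bounded measurable $\phi$. For each $h\in(0,1]$ there is a random variable $W$ with $EW^2\le Cv/h$ such that
$$|\mu(f_1\otimes\cdots\otimes f_q)|\le W\big(\min_a\|f_a\|+h^s\big)\quad\text{whenever }\max_a\|f_a\|_{(s)}\le1.$$

In the next two lemmas we assume (A1)–(A3) and $m\ge q=M+1$, and write $\mathbb U=\mathbb U_q$. For $H=(H_1,\dots,H_M)$, put $\|H\|^2=\sum_k\|H_k\|^2$ and
$$G(H)=\det[(\Psi^0+H)(\mathbf t),\ \Psi^0(\mathbf t)\xi],\qquad G_A(H)=G(H)\,1\{|\xi|\le A\}.$$
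Note that $G(0)=0$.

**Lemma 3.** Let $A>0$ and $0<\eta<1/5$. There is an event $\Omega_s$ with $P(\Omega_s^c)\le C\exp(-cN^c)$ on which
$$\mathbb UG_A(H)^2\ge(1-5\eta)\bar E\mathbb UG_A(H)^2-\eta\|H\|^2-CN^{-2s}$$
for all $H$ with $\max_k\|H_k\|_{(s)}\le2R$. The constants also depend on $A$ and $\eta$.

**Lemma 4.** There are random variables $B$ and $\nu(V)$ and an event $\Omega_0$, none depending on $s$, with $EB^2\le C\rho^2/n$ and $P(\Omega_0^c)\le C(\rho^2/n+e^{-cn})$, such that the following hold. Here $d=d(V,V_0)$, and $\Omega_s$ is the event of Lemma 3 for suitable constants $A,\eta$.

(a) On $\Omega_0\cap\Omega_s$, for all $V\in\mathcal V_s$,
$$L_n(V)-L_n(V_0)\ge\tfrac\gamma2d^2+\nu(V)-CB^2-CN^{-2s}.$$

(b) For each fixed $V\in\mathcal V_s$,
$$E\nu(V)^2\le C\tau^2d^2/N,\qquad E|L_n(V)-L_n(V_0)|\le C(d^2+\rho^2/n+\tau^2/N).$$

(c) For each $h\in(0,1]$ there is $W$ with $EW^2\le C\tau^2/(Nh)$ and $|\nu(V)|\le W(d+h^s)$ for all $V\in\mathcal V_s$.

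## 5 Conclusions

Gram determinant weights make the SOAP loss unbiased for the approximation error of the complete curves, up to an additive constant. This restores strong consistency. The fluctuations of the weighted loss near its minimum are governed by the residual and the noise, which leads to an adaptive minimax rate over the whole range from exact low-rank data to noisy curves of infinite rank.

Our rates concern fixed $M$ and Hölder smoothness. They do not cover the growing indices or the $L^2$ smoothness classes of Yan and Yao (2026), and we have not determined the exact low-noise rate for $2\le m\le M$. The estimator in Theorem 2 requires one eigendecomposition. The estimator in Theorem 3, like SOAP, is defined through a global minimum of a nonconvex loss, and we give no algorithmic guarantee for it.

## Supplement: Proofs

### S.1 Proof of Proposition 1

Let a bar denote the average over one subject's measurements. After the scores are eliminated, $\hat\psi_1$ maximizes
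$$F_n(\psi)=\frac1n\sum_i(\overline{\psi y})_i^2\big/(\overline{\psi^2})_i,\qquad 0/0=0.$$
This criterion is invariant under nonzero scaling of $\psi$. Put $F=EF_n$.

Write $y_j=\zeta_1+e_j$ with $e_j=\zeta_2(t_j-1/2)+\epsilon_j$. Given $\zeta$, the pairs $(g(t_j),e_j)$ are i.i.d., with centered and uncorrelated coordinates. Hence
$$\frac{d}{d\theta}F(1+\theta g)\Big|_{\theta=0}=2E[(\zeta_1+\bar e)(\overline{ge}-\bar g\bar e)]=2\Big(\frac1m-\frac1{m^2}\Big)E[g(t_1)e_1^2].$$
Since $E[g(t_1)e_1^2]=\int g^2>0$, some $\psi^*\in\mathcal F$ has $F(\psi^*)>F(1)$.

For $\|\psi-1\|_\infty\le1/2$ we have $|F_n(\psi)-F_n(1)|\le C\|\psi-1\|_\infty\,n^{-1}\sum_i(\overline{y^2})_i$. Work on the probability-one event where this last average, $F_n(1)$ and $F_n(\psi^*)$ converge to their means. Suppose that $\delta(\hat\psi_1,1)\to0$ along a subsequence. By compactness, a further subsequence converges uniformly to $1$ or $-1$. Along it $F_n(\hat\psi_1)\to F(1)$, which contradicts $F_n(\hat\psi_1)\ge F_n(\psi^*)$. ∎

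### S.2 Proof of Theorem 1

The product of $\det(\Psi_i^T\Psi_i)$ and the residual sum of squares is the Gram determinant of the columns of $[\Psi_i,\mathbf y_i]$. Both vanish if $\Psi_i$ is rank deficient. By the Cauchy–Binet formula, this determinant is the sum of the squared $q\times q$ minors. This proves the first claim.

Given the curve $x$, the rows $z_a=(\Psi(t_a),y_a)$ are i.i.d. Let $\Sigma$ be their second moment matrix. Expanding over permutations gives
$$\bar E\det[\Psi(\mathbf t),\mathbf y]^2=\sum_{\pi,\pi'}\operatorname{sgn}(\pi\pi')\prod_a\Sigma_{\pi(a)\pi'(a)}=q!\det\Sigma.$$
The matrix $\Sigma$ has upper left block $I_M$, off-diagonal column $(\langle x,\psi_k\rangle)_k$ and last entry $\|x\|^2+\sigma_\epsilon^2$. Hence $\det\Sigma=\|x-P_Vx\|^2+\sigma_\epsilon^2$. ∎

### S.3 Proof of Theorem 2

Put $p=P(n_i\ge2)$, $\omega=Ey_1^2$ and $Q(f,g)=\omega\langle f,g\rangle-\langle f,Kg\rangle$, so that $E\hat Q=pQ$. In the general case take $A^2=D$. If $K(t,t)$ is bounded, take $A\to\infty$ so slowly that $A^2D\log n/n\to0$. This limit then holds in both cases.

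For a unit function $f\in S_D$, the quantity $E[f(t_2)^21\{|y_2|>A\}]$ is at most $CD\,P(y_2^2>D)$ in the first case and $(\sup_tK(t,t)+\sigma_\epsilon^2)/A^2$ in the second. So it tends to zero uniformly in $f$.

Let $\hat Q_A$ be obtained from $\hat Q$ by deleting the terms with $\max(|y_1|,|y_2|)>A$. Then $\hat Q(f,f)\ge\hat Q_A(f,f)$. Since $y_1$ is independent of $t_2$, for every $b>0$,
$$\begin{aligned}pQ(f,f)-E\hat Q_A(f,f)&\le2E\big[y_1^2f(t_2)^2(1\{|y_1|>A\}+1\{|y_2|>A\})\big]\\&\le2E[y_1^21\{|y_1|>A\}]+2E[y_1^21\{y_1^2>b\}]+2bE[f(t_2)^21\{|y_2|>A\}].\end{aligned}$$
Letting $n\to\infty$ and then $b\to\infty$ shows that the left side is uniformly $o(1)$.

In an orthonormal basis, $\hat Q_A$ is an average of $n$ i.i.d. positive semidefinite matrices. Each has norm at most $CA^2D$, and their mean has norm at most $\omega$. We use the matrix Bernstein inequality (Tropp, 2012): independent centered symmetric $D\times D$ matrices $Y_i$ with $\|Y_i\|\le b$ and $\|\sum EY_i^2\|\le v$ satisfy
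$$P\Big(\Big\|\sum Y_i\Big\|\ge x\Big)\le2D\exp\{-x^2/(2v+2bx/3)\}.$$
It gives $P(\|\hat Q_A-E\hat Q_A\|>\eta)\le2D\exp\{-c_\eta n/(A^2D)\}$, which is summable for every $\eta>0$. Thus, almost surely, $\hat Q(f,f)\ge pQ(f,f)-o(1)$ uniformly over unit $f\in S_D$.

On each fixed $S_{D'}$, the strong law gives $\hat Q\to pQ$. The min–max principle, followed by $D'\to\infty$, yields $\limsup\hat Q(\hat\psi_k,\hat\psi_k)\le p(\omega-\lambda_k)$. Therefore $\liminf\langle\hat\psi_k,K\hat\psi_k\rangle\ge\lambda_k$.

If the claim holds for all $l<k$, orthogonality gives $\langle\hat\psi_k,\psi_l^0\rangle\to0$ for those $l$. Hence
$$\langle\hat\psi_k,K\hat\psi_k\rangle\le\lambda_{k+1}+(\lambda_k-\lambda_{k+1})\langle\hat\psi_k,\psi_k^0\rangle^2+o(1).$$
It follows that $\langle\hat\psi_k,\psi^0_k\rangle^2\to1$, and induction completes the proof. ∎

### S.4 Proofs of the Lemmas

Let $\Pi_j$ be the orthogonal projection on the piecewise polynomials of degree less than $\lceil s_1\rceil$ over $2^j$ equal cells. Its range has dimension $\lceil s_1\rceil2^j$. In the orthonormal basis of rescaled Legendre polynomials, a function whose coefficients are bounded by $a$ has supremum norm at most $C2^{j/2}a$. The $\Pi_j$ are uniformly bounded in the supremum norm, so Taylor's theorem gives
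$$\|f-\Pi_jf\|_\infty\le C2^{-js}\|f\|_{(s)}. \tag{4}$$
We also use $\|fg\|_{(s)}\le C\|f\|_{(s)}\|g\|_{(s)}$.

**Proof of Lemma 1.** We use the blocking argument of Hoeffding (1963). Permute each subject's measurements and form $\lfloor m/q\rfloor$ disjoint blocks of length $q$. The mean of $\phi$ over all blocks is a mean of $N'=n\lfloor m/q\rfloor\ge N/(2q)$ conditionally independent terms. Its average over all permutations is $\mathbb U_q\phi$. Jensen's inequality gives (a).

For (b), put $\theta=2\eta/b$. Each term satisfies
$$\bar Ee^{-\theta\phi}\le1-\theta\bar E\phi+\theta^2b\bar E\phi/2\le e^{-\theta(1-\eta)\bar E\phi}.$$
By independence and Jensen's inequality, $\bar E\exp(-\theta N'\mathbb U_q\phi)\le\exp\{-\theta N'(1-\eta)\bar E\mathbb U_q\phi\}$. Markov's inequality gives (b). ∎

**Proof of Lemma 2.** Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. If $\|f\|_{(s)}\le1$, then by (4) the series $f=\sum_j\Delta_jf$ converges absolutely and uniformly, and
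$$\|\Delta_jf\|\le\min(\|f\|,C2^{-js})\le C(\|f\|+h^s)\min\{1,(2^jh)^{-s}\}.$$
For $\mathbf j=(j_1,\dots,j_q)$, let $T_{\mathbf j}$ be the norm of $\mu$ as a functional on the tensor product of the ranges of the $\Delta_{j_a}$, with the $L^2$ norm. Summing over an orthonormal basis gives $ET_{\mathbf j}^2\le Cv2^{j_1+\dots+j_q}$. Expanding every factor, we obtain $|\mu(f_1\otimes\cdots\otimes f_q)|\le W_1(\|f_1\|+h^s)$, where
$$W_1=C\sum_{\mathbf j}\min\{1,(2^{j_1}h)^{-s}\}\,2^{-s(j_2+\dots+j_q)}\,T_{\mathbf j}.$$
As $s\ge s_0>1/2$, Minkowski's inequality gives $EW_1^2\le Cv/h$. Define $W_a$ in the same way for the other coordinates and take $W=\sum_aW_a$. ∎

**Proof of Lemma 3.** Write $G$ for $G_A$. We split $G^2$ into layers according to its size, and discretize $H$ at a different resolution for each layer.

*Discretization.* Round each coefficient of each $\Pi_jH_k$ toward zero to a multiple of $2^{-j(s+1/2)}$. Let $z=z_j(H)$ be the vector of the resulting integers, and let $H_{j,z}$ be the function it defines. Then
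$$\|H-H_{j,z}\|_\infty\le C2^{-js},\qquad|z|^2\le2^{j(2s+1)}\|H\|^2. \tag{5}$$
All entries of the determinants are bounded. Hence there is $C_1$ such that $|G(H)|\le C_1$ and $|G(H)-G(H_{j,z})|\le C_12^{-js}$.

*Layers.* Put $u_j=C_12^{-js}/\eta$. For $j\ge1$ and any integer vector $z$, define
$$\phi_j(x)=\big(\min(x_+^2,u_{j-1}^2)-u_j^2\big)_+,\qquad g_{j,z}=\phi_j\big(|G(H_{j,z})|-\eta u_j\big).$$
The function $\phi_j$ is nondecreasing, is at most $u_{j-1}^2$, and vanishes for $x\le u_j$. We have $g_{j,0}=0$, and for $z=z_j(H)$,
$$\phi_j(|G(H)|)\ \ge\ g_{j,z}\ \ge\ \phi_j\big((1-2\eta)|G(H)|\big). \tag{6}$$
For the second inequality, note that its right side vanishes unless $|G(H)|\ge u_j$. In that case $|G(H)|-2\eta u_j\ge(1-2\eta)|G(H)|$.

*A weighted union bound.* Let $\varepsilon\in(0,1)$ be a small constant, chosen below. We may assume that $\varepsilon N\ge2$, since otherwise the lemma holds by enlarging $C$. Let $J$ be the largest integer with $2^J\le\varepsilon N$. For $1\le j\le J$, put $k=J-j$ and
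$$x_{j,z}=2^{-k/2}\big\{\tfrac\eta4\,2^{-j(2s+1)}|z|^2+2^{-2Js}\big\}.$$
Let $\Omega_s$ be the event that $\mathbb Ug_{j,z}\ge(1-\eta)\bar E\mathbb Ug_{j,z}-x_{j,z}$ for all these $j$ and all $z$. The inequality is automatic for $z=0$.

We have $\eta/(qu_{j-1}^2)\ge c_12^{2js}$ for a constant $c_1$, and $N2^{-j}\ge2^k/\varepsilon$. By Lemma 1(b), the inequality for $(j,z)$ fails with probability at most $\exp(-\beta_k|z|^2-a_k)$, where
$$\beta_k=\frac{c_1\eta}{4\varepsilon}2^{k/2},\qquad a_k=c_1N2^{-k(2s+1/2)}.$$
Put $b_k=3M\lceil s_1\rceil Ne^{-\beta_k}$. Choose $\varepsilon$, independently of $N$ and $s$, so that $\beta_k\ge2^{1+k/2}$ and $b_k\le a_k/2$ for all $k\ge0$.

The vector $z$ has at most $M\lceil s_1\rceil N$ coordinates, and $\sum_{l\in\mathbb Z}e^{-\beta_kl^2}\le1+3e^{-\beta_k}$. Summing over $z\ne0$, the failure probability at level $j$ is at most
$$e^{-a_k}(e^{b_k}-1)\le b_ke^{-a_k/2}\le CNe^{-\beta_k-a_k/2}.$$
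With $w=2^{k/2}$, we have $\beta_k+a_k/2\ge c\max(w,Nw^{-4s-1})\ge cN^{1/(4s+2)}$. Summing over the $J\le\log_2N$ levels gives the bound on $P(\Omega_s^c)$.

*Summing the layers.* For $0\le x\le u_0$ we have $\sum_{j=1}^J\phi_j(x)=(x^2-u_J^2)_+$. On $\Omega_s$, (6) therefore gives
$$\mathbb UG(H)^2\ge(1-\eta)(1-2\eta)^2\,\bar E\mathbb UG(H)^2-u_J^2-\sum_{j=1}^Jx_{j,z_j(H)}.$$
By (5) and $\sum_k2^{-k/2}<4$, the last sum is at most $\eta\|H\|^2+4\cdot2^{-2Js}$. Finally, $2^{-J}\le C/N$ and $(1-\eta)(1-2\eta)^2\ge1-5\eta$. ∎

**Proof of Lemma 4.** Let $\theta_1,\dots,\theta_M$ be the principal angles between $V$ and $V_0$. By the singular value decomposition, $V$ has an orthonormal basis $\Psi=\Psi^0+H$ with
$$\|H\|^2=2\sum_k(1-\cos\theta_k)\le2\sum_k\sin^2\theta_k=2d^2,\qquad\|H_k\|_{(s)}\le2R. \tag{7}$$

*Decomposition.* Write $\mathbf y=\Psi^0(\mathbf t)\xi+\mathbf e$ with $e_a=Z(t_a)+\epsilon_a$. Put
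$$T(H)=2G(H)\det[\Psi(\mathbf t),\mathbf e]+\det[\Psi(\mathbf t),\mathbf e]^2-\det[\Psi^0(\mathbf t),\mathbf e]^2$$
and $\nu(V)=\{\mathbb UT(H)-\bar E\mathbb UT(H)\}/q!$. Then $q!\{L_n(V)-L_n(V_0)\}=\mathbb UG(H)^2+\mathbb UT(H)$. To compute $\bar E\mathbb UT(H)$, apply Theorem 1 to the data and to the noiseless curves $\Psi^0\xi_i$, and subtract. This gives
$$L_n(V)-L_n(V_0)=\frac{\mathbb UG(H)^2}{q!}+\frac2n\sum_i\langle P_V^\perp\Psi^0\xi_i,Z_i\rangle-\frac1n\sum_i\|P_VZ_i\|^2+\nu(V). \tag{8}$$

*Proof of (a).* Put $B^2=\sum_k\|n^{-1}\sum_i\xi_{ik}Z_i\|^2$. The second term of (8) is at most $2Bd$ in absolute value. Since $E\xi_kZ=P_{V_0}^\perp K\psi_k^0=0$ and $E\|Z\|^4\le\rho^4$, we have $EB^2\le\kappa^2\rho^2/n$.

Put $\hat K_Z=n^{-1}\sum_iZ_i\otimes Z_i$. As $Z_i\perp V_0$, we have $n^{-1}\sum_i\|P_VZ_i\|^2\le\|\hat K_Z\|d^2$. Moreover, $\|E\hat K_Z\|=\lambda_{M+1}$ and $E\|\hat K_Z-E\hat K_Z\|_{\rm HS}^2\le\rho^4/n$.

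Take $A^2=16\kappa^4/\gamma$ and $\hat\Lambda=n^{-1}\sum_i\xi_i\xi_i^T1\{|\xi_i|\le A\}$. Then $\lambda_{\min}(E\hat\Lambda)\ge\lambda_M-\gamma/16$. Define
$$\Omega_0=\{\|\hat K_Z\|\le\lambda_{M+1}+\gamma/8,\ \ \lambda_{\min}(\hat\Lambda)\ge\lambda_M-\gamma/8\}.$$
Chebyshev's inequality for $\hat K_Z$ and Hoeffding's inequality for the entries of $\hat\Lambda$ give $P(\Omega_0^c)\le C(\rho^4/n+e^{-cn})$.

On $\Omega_0$, Theorem 1 gives
$$\frac{\bar E\mathbb UG_A(H)^2}{q!}=\frac1n\sum_{i:|\xi_i|\le A}\|P_V^\perp\Psi^0\xi_i\|^2\ge(\lambda_M-\gamma/8)d^2.$$
Note that $\gamma\le\lambda_M\le\lambda_1\le\kappa^2$. Apply Lemma 3 with $\eta=\gamma/\{8(5\kappa^2+2)\}$, and use $G^2\ge G_A^2$ and (7). On $\Omega_0\cap\Omega_s$, the first term of (8) is then at least $(\lambda_M-\gamma/4)d^2-CN^{-2s}$. So (8) is at least
$$\tfrac58\gamma d^2-2Bd+\nu(V)-CN^{-2s}.$$
Since $2Bd\le\gamma d^2/8+8B^2/\gamma$, part (a) follows.

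*Proof of (b) and (c).* The expression $T(H)$ is a polynomial in the quantities $\psi^0_k(t_a)$, $H_k(t_a)$, $\xi_k$ and $e_a$, and it vanishes identically at $H=0$. So every monomial contains a factor $H_k(t_a)$. Grouping factors by their time point, we can write $T(H)$ as a sum of at most $C$ terms
$$w\,f_1(t_1)\cdots f_q(t_q),\qquad w=\xi_ke_a\ \text{ or }\ w=e_ae_b,$$
where $\max_a\|f_a\|_{(s)}\le C$ and, by (7), $\min_a\|f_a\|\le Cd$.

By (A3) and the Cauchy–Schwarz inequality, $E(w^2\mid\mathbf t)\le C\tau^2$. By Lemma 1(a), the signed measure $\mu_w(\phi)=\mathbb U(w\phi)-\bar E\mathbb U(w\phi)$ satisfies $E\mu_w(\phi)^2\le C\tau^2\|\phi\|^2/N$. This gives the first bound in (b). Lemma 2, applied to each of the finitely many $\mu_w$, gives (c).

Finally, the absolute values of the four terms in (8) have expectations at most $\lambda_1d^2$, $2d\,EB$, $\lambda_{M+1}d^2$ and $C\tau d/\sqrt N$. This gives the second bound in (b). ∎

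### S.5 Proof of Theorem 3

*Known smoothness.* Put $d=d(\hat V_s,V_0)$. Since $L_n(\hat V_s)\le L_n(V_0)$, parts (a) and (c) of Lemma 4 give
$$d^2\le C(B^2+W^2+h^{2s}+N^{-2s})\quad\text{on }\Omega_0\cap\Omega_s.$$
Elsewhere $d^2\le M$. Taking $h=\max\{(\tau^2/N)^{1/(2s+1)},N^{-1}\}$ gives
$$E\,d^2(\hat V_s,V_0)\le C\{r(s)+e^{-cn}\}. \tag{9}$$

*Selected smoothness.* Let $u$ be the largest point of $\mathcal S$ not exceeding $s$. Then $N^{-2u}\le e^2N^{-2s}$. If $\tau^2/N\le N^{-2u-1}$, the middle term of $r(u)$ is at most $N^{-2u}$. Otherwise $\log(N/\tau^2)\le C\log N$, and the middle terms of $r(u)$ and $r(s)$ have a bounded ratio. Hence $r(u)\le Cr(s)$. As $V_0\in\mathcal V_u$, the bound (9) holds with $\tilde V_u$ in place of $\hat V_s$, after a change of constants.

Condition on the first half of the subjects and apply Lemma 4 to the second half. Let $\Omega$ be the intersection of $\Omega_0$ and the events $\Omega_{u'}$ with $u'\in\mathcal S$, $u'\le u$. Since $|\mathcal S|\le C\log N$, we have $P(\Omega^c)\le C\{r(s)+e^{-cn}\}$. Put
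$$Y=\max_{u'\in\mathcal S}\frac{|\nu(\tilde V_{u'})|}{d(\tilde V_{u'},V_0)},\qquad0/0=0.$$
Lemma 4(b), with smoothness $s_0$, gives $EY^2\le C\tau^2\log N/N\le Cr(s)$.

Both $\hat V$ and $V_0$ belong to $\mathcal V_{\min(\hat s,u)}$. Put $d=d(\hat V,V_0)$. On $\Omega$, Lemma 4(a) and the definition of $\hat s$ give, for a constant $\Gamma_0$,
$$\begin{aligned}\tfrac\gamma2d^2-Yd-CB^2-\Gamma_0(N^{-2\hat s}+N^{-2u})&\le L'(\hat V)-L'(V_0)\\&\le L'(\tilde V_u)-L'(V_0)+\Gamma(N^{-2u}-N^{-2\hat s}).\end{aligned}$$
For $\Gamma\ge\Gamma_0$ the terms in $N^{-2\hat s}$ can be dropped. Thus, on $\Omega$,
$$d^2\le C\big\{Y^2+B^2+N^{-2u}+|L'(\tilde V_u)-L'(V_0)|\big\}.$$
Take expectations, and use Lemma 4(b) and the bound for $\tilde V_u$. This proves the first assertion.

*Individual FECs.* We have $\hat Q(f,g)=\mathbb U_2[y_1^2(fg)(t_2)]-\mathbb U_2[y_1y_2f(t_1)g(t_2)]$, and its mean is the form $Q$ of Section S.3. For $w=y_1^2$ or $w=y_1y_2$, conditions (A1) and (A3) give $E(w^2\mid\mathbf t)\le C$. Since subjects are independent, the measure $\phi\mapsto\mathbb U_2(w\phi)-E\mathbb U_2(w\phi)$ satisfies the hypothesis of Lemma 2 with $v=C/n$.

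Apply that lemma with smoothness $s_0$ and $h=1$. We obtain $W'$ with $EW'^2\le C/n$ such that $|(\hat Q-Q)(f,g)|\le W'$ whenever $\|f\|_{(s_0)},\|g\|_{(s_0)}\le R$.

In the basis (7) of $\hat V$, the matrix $\omega I-\hat Q$ therefore differs from $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_M)$ by at most $b=C(W'+d)$ in operator norm. The coefficient vector $a$ of $\hat\psi_k$ is a unit eigenvector for its $k$th largest eigenvalue. Weyl's inequality gives $|(\Lambda-\lambda_kI)a|\le2b$. By (A2), the coordinates of $a$ other than the $k$th have norm at most $2b/\gamma$. Together with (7), this gives $\delta(\hat\psi_k,\psi_k^0)\le C(W'+d)$, and the second assertion follows. ∎

### S.6 Proof of Theorem 4

We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7). Let models be indexed by $\theta\in\{-1,1\}^D$. Suppose that the squared distance between any two targets is at least $\Delta$ times the Hamming distance, and that neighboring data laws are within $1/2$ in total variation. Then the minimax squared risk is at least $c\Delta D$. We also use Pinsker's inequality, ${\rm TV}\le({\rm KL}/2)^{1/2}$. Since $d^2\le\sum_k\delta^2$ for any two models, each construction for $d^2$ also applies to the loss in (b).

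Let $p_k$ be the orthonormal Legendre polynomial of degree $k-1$ on $[0,1]$. Let the $\zeta_k$ be independent standard normal variables, and put $\mu_k=M+1-k$ and $X_0=\sum_{k\le M}\sqrt{\mu_k}\,\zeta_kp_k$. The errors are zero unless stated otherwise.

*The hypercube.* Fix an infinitely differentiable $b$ with compact support in $(0,1)$ and $\|b\|=1$ that is orthogonal to all polynomials of degree less than $M$. Put
$$g_\theta(t)=\tfrac18D^{-s}\sum_{l=1}^D\theta_l\,b(Dt-l+1),\qquad X_\theta=X_0+\zeta_Mg_\theta.$$
Then $\|g_\theta\|_{(s)}\le C$, $\|g_\theta\|^2=D^{-2s}/64$ and $g_\theta\perp p_1,\dots,p_M$. The FECs are $p_1,\dots,p_{M-1}$ and the normalization of $p_M+g_\theta$. The last has eigenvalue $1+\|g_\theta\|^2$. Thus (A1)–(A3) hold.

Let $V_\theta$ be their span, and let $\vartheta$ be the angle between $p_M+g_\theta$ and $p_M+g_{\theta'}$, which is acute. Then
$$d^2(V_\theta,V_{\theta'})=\sin^2\vartheta\ge1-\cos\vartheta\ge\tfrac14\|g_\theta-g_{\theta'}\|^2.$$
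So we may take $\Delta=cD^{-2s-1}$. Whenever neighboring laws are close, the risk is at least $cD^{-2s}$.

*The term $N^{-2s}$.* Take $D=2N$. With the same scores and times, neighboring models give the same data unless a time falls in the cell where they differ. This has probability at most $N/D=1/2$.

*The middle term.* Let $\tau>0$ and $D=\lceil(N/\tau^2)^{1/(2s+1)}\rceil$. If $\tau=\sigma$, use $N(0,\tau^2/4)$ errors. Even when the scores are revealed, neighboring laws have ${\rm KL}=ND^{-2s-1}/(8\tau^2)\le1/8$. Hence ${\rm TV}\le1/4$.

If $\tau=\rho$, we imitate these errors by a remainder. Let $U$ be a step function on $J$ equal cells with independent $N(0,\rho^2/4)$ values, independent of the scores. Add $Z=P_{V_\theta}^\perp U$ to $X_\theta$. The covariance operator of $U$ has norm $\rho^2/(4J)$. Hence $\lambda_{M+1}\le1/(4J)$ and $\sup_tE(P_{V_\theta}U)(t)^2\le C\rho^2/J$. For large $J$ the first $M$ FECs are unchanged and (A1)–(A3) hold.

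Given distinct times, the values of $Z$ form a centered Gaussian vector whose covariance tends to $(\rho^2/4)I$ as $J\to\infty$. By dominated convergence, each of the finitely many data laws converges in total variation to the corresponding law with Gaussian errors. Neighbors therefore have ${\rm TV}\le1/2$ for large $J$.

*The term $\rho^2/n$.* For $\rho>0$, add $\sqrt{\mu_{M+1}}\,\zeta_{M+1}p_{M+1}$ to $X_0$, where $\mu_{M+1}=a\rho^2$ and $a$ is a small constant. Compare this model with the one in which the pair $(p_k,p_{k+1})$ is rotated by an angle $\vartheta$. Both satisfy (A1)–(A3). Even for fully observed curves,
$${\rm KL}=\frac n2\,\frac{(\mu_k-\mu_{k+1})^2}{\mu_k\mu_{k+1}}\sin^2\vartheta. \tag{10}$$
Take $k=M$ and $\sin^2\vartheta=a\rho^2/n$. Then ${\rm KL}\le1/2$ and $d^2=a\rho^2/n$, and Assouad's lemma applies with $D=1$. The three bounds together prove (a).

*Proof of (b).* Rotate $(p_1,p_2)$ in $X_0$, with $\sin^2\vartheta=1/n$. By (10), ${\rm KL}\le1/4$, while the first FECs satisfy $\delta^2\ge1/n$. Combine this with the constructions for (a).

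*Proof of (c).* Additional measurements cannot increase the minimax risk, so let $m=M$. Compare $X_0$ with $X_0+\vartheta\zeta_Mp_{M+1}$. For small $\vartheta$ both models belong to the class, and $d^2=\vartheta^2/(1+\vartheta^2)$.

Let $a$ be the leading coefficient of $p_{M+1}$. For a subject with times $\mathbf t$, write
$$p_{M+1}(t)-a\prod_{j=1}^M(t-t_j)=\sum_{k=1}^Mc_k(\mathbf t)p_k(t).$$
The $c_k$ are polynomials in $\mathbf t$, so they are bounded. Under the second model, the subject's data are
$$y_j=\sum_{k=1}^M\sqrt{\mu_k}\,\big\{\zeta_k+\vartheta\zeta_Mc_k(\mathbf t)/\sqrt{\mu_k}\big\}\,p_k(t_j).$$
Given the times, the two models thus apply the same linear map to centered Gaussian vectors with covariances $I$ and $I+O(\vartheta)$, uniformly in $\mathbf t$. Hence ${\rm KL}\le Cn\vartheta^2$. Taking $\vartheta=c/\sqrt n$ proves (c). ∎
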